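# Sharp Limits of Inference in Coalescent Models with Ancient Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study of past population size must decide how many individuals to sequence, at how many loci, and from which dates. We determine the best accuracy that any design can reach when the data are DNA sequences and the genealogies are unobserved. For $n$ individuals from at most $K$ dates, $J$ independent loci, and a $\beta$-Hölder size history, the minimax error has order
$$
\max\Big\{\big(J\,(K\wedge\sqrt n)\log n\big)^{-\frac{\beta}{2\beta+1}},\ \big(J\,n^{3/2}\log n\big)^{-\frac{\beta}{2\beta+3}},\ K^{-\beta}\Big\}.
$$
This is sharp up to constants when one of the first two terms is largest, and up to a logarithmic factor otherwise. The lower bounds cover every choice of dates and every estimator. Present-day samples of any size give at best a polylogarithmic rate, while evenly spaced dates give a polynomial rate even at a single locus. For a fixed sequencing budget $b=nJ$, the optimal number of individuals has order $(b\log b)^{1/(\beta+1)}$.

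## 1. Introduction

Sequences with known sampling dates are widely used to reconstruct effective population size. They come from viral epidemics and from ancient remains, and they are usually analyzed with the serially sampled coalescent [3, 18, 19]. Such samples are costly, so it matters how the attainable accuracy depends on the number of individuals, the number of loci and the dates.

Johndrow and Palacios [7] raised this question and, building on Kim et al. [8], computed exact Bayes error rates for choosing between two histories. In their examples, a pair of samples taken at the end of a demographic event is far more useful than a present-day pair. Their calculations treat coalescent times as observed, as does the design theory of Parag and Pybus [15]. In practice a genealogy is seen only through the mutations that fall on it. When a sample is large and spread over time, most branches carry no mutation, so an analysis based on known trees cannot tell us what additional individuals are worth.

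We solve the design problem for sequence data from independent loci, at the level of minimax rates. The main difficulty is the lower bound, which has to apply to every design and to a likelihood that sums over all genealogies. Revealing the genealogy to the statistician gives away too much. We reveal the haplotype frequencies of the population instead. The effect of a change in the coalescence rate is then expressed by a chi-square statistic with only logarithmically many degrees of freedom. An estimator based on changes in haplotype frequency attains the resulting bound.

## 2. Coalescent model for dated sequences

Time runs backward from the present. A *design* is a list of dates $0\le s_1\le\dots\le s_n$, fixed in advance. The lineage of individual $i$ starts at time $s_i$. Each pair of lineages present at time $t$ merges at rate $\lambda(t)=1/N(t)$ [9, 18]. We write $\Lambda(s,t)=\int_s^t\lambda$.

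Mutations occur at rate $\mu>0$ on each lineage, each at a new site. The data at a locus record, for every nonempty proper subset of the sample, the number of mutations carried by exactly that subset. This is the full sequence information under the infinite sites model with known ancestral states. The same individuals are sequenced at $J$ independent loci, with no recombination inside a locus.

Fix $\beta>0$ and $B>1$. Let $\|f\|_\beta$ be the usual Hölder norm: the largest of the suprema of $|f|,\dots,|f^{(\lceil\beta\rceil-1)}|$ and the Hölder constant of $f^{(\lceil\beta\rceil-1)}$ with exponent $\beta-\lceil\beta\rceil+1$. The class of histories is
$$
\mathcal H=\{N:\ N\ge 1/B,\ \|N\|_\beta\le B\}.
$$
For definiteness, the period of interest is $[1,2]$. Let $R(n,J,K)$ be the infimum of the numbers $\rho$ for which there are a design with at most $K$ distinct dates and an estimator $\hat N$ satisfying
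$$
\mathbf P_N\big[\,|\hat N(t)-N(t)|\le\rho\,\big]\ge0.95\qquad\text{for all }N\in\mathcal H,\ t\in[1,2].
$$
The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\beta$, $B$ and $\mu$ unless we say otherwise.

## 3. Minimax error rates for sequence data

Define
$$
h_1=\big(J(K\wedge\sqrt n)\log n\big)^{-\frac1{2\beta+1}},\qquad
h_2=\big(Jn^{3/2}\log n\big)^{-\frac1{2\beta+3}},\qquad
h=\max\{h_1,h_2,1/K\}.
$$

**Theorem 3.1.** *Let $n\ge3$, $J\ge1$ and $1\le K\le n$.*

*(a) We have $R(n,J,K)\le Ch^\beta$. When $K\ge\sqrt n$, this bound is attained for every $J$ and $\beta$ by the evenly spaced design*
$$
s_i=\frac3K\Big\lfloor\frac{K(i-1)}n\Big\rfloor,\qquad i=1,\dots,n. \tag{3.1}
$$

*(b) If $h_1\vee h_2\ge1/K$, then $R(n,J,K)\ge ch^\beta$.*

*(c) In all cases, $R(n,J,K)\ge c\,\big(K\log^{5/2}(3JK)\big)^{-\beta}$.*

All proofs are in the appendices. The estimator in (a) uses neither the mutation rate nor the ancestral states. The lower bounds hold when both are known.

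When the dates are unrestricted ($K=n$), the theorem gives three regimes.

| Number of loci | Order of $R(n,J,n)$ |
|---|---|
| $J\log n\le n^\beta$ | $(J\sqrt n\log n)^{-\beta/(2\beta+1)}$ |
| $n^\beta\le J\log n\le n^{2\beta+3/2}$ | $(Jn^{3/2}\log n)^{-\beta/(2\beta+3)}$ |
| $J\log n\ge n^{2\beta+3/2}$ | $n^{-\beta}$, up to a power of $\log(nJ)$ |

These rates have a simple informal explanation. With evenly spaced dates, lineages enter the genealogy at a rate of order $n$ and merge in pairs. About $\sqrt n$ are therefore present at any time, and they are renewed on the time scale $1/\sqrt n$. They carry about $\log n$ distinct haplotypes, and each haplotype frequency supplies one observation of genetic drift per renewal time. A locus is thus worth about $\sqrt n\log n$ observations, although its genealogy has $n-1$ coalescent times. A feature of duration $h<1/\sqrt n$ is further damped by the factor $h\sqrt n$, which produces $h_2$. Finally, fine features that lie between two sampling dates can be almost invisible.

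## 4. Placement of ancient samples

Part (c) with $K=1$ shows that a contemporaneous sample has error at least $c(\log 3J)^{-5\beta/2}$, however many individuals it contains. Part (a) shows that dated individuals give a polynomial rate even when $J=1$.

We can also revisit the classification problem of [7, 8]. Consider two equally likely hypotheses,
$$
H_1:\ N(t)=1,\qquad H_2:\ N(t)=1+\varepsilon,\qquad T\le t\le T+S. \tag{4.1}
$$
Outside this interval they share a piecewise continuous history with values in $[1/B,B]$.

**Theorem 4.1.** *There are constants $c,C$, depending only on $B$ and $\mu$, such that the following hold for $T\ge0$, $0<\varepsilon\le1/8$ and $C/n\le S\le1$.*

*(a) If $J\varepsilon^2\sqrt{nS}\,\log n\ge C$, some design allows correct classification with probability at least $0.95$.*

*(b) If $J\varepsilon^2\sqrt{nS}\,\log(nJ)\le c$, no design does.*

*(c) If $J\varepsilon^2\log(nJ)\le c$, no design with a single sampling date does.*

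Sampling at the end of the event is recommended in [7] on the basis of pairwise coalescent times. Theorem 4.1 shows that the advice changes for larger samples of sequences. Individuals added at a single date help at most logarithmically. Spreading them through the event gains a factor of $\sqrt{nS}$, and up to logarithms no design gains more.

## 5. More samples or more loci

Suppose the cost of a study is the number $nJ$ of sequences.

**Theorem 5.1.** *Let $n_*=(b\log b)^{1/(\beta+1)}$. As $b\to\infty$,*
$$
\min_{nJ\le b,\ K\le n}R(n,J,K)\asymp(b\log b)^{-\frac\beta{2\beta+2}}.
$$
*This order is attained by (3.1) with $n=\lceil n_*\rceil$, $J=\lfloor b/n\rfloor$ and $K=\lceil\sqrt n\rceil$. Every sequence of designs that attains it has $n\asymp n_*$.*

For Lipschitz histories, ignoring logarithms, the optimal study has $b^{1/2}$ individuals and $b^{1/2}$ loci, and $b^{1/4}$ dates suffice.

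## 6. Comparison with earlier bounds

The results in [7, 8, 15] concern observed coalescent times. In that setting, $J$ present-day pairs give $J$ independent lifetimes with hazard $1/N$, and classical hazard estimation has error of order $J^{-\beta/(2\beta+1)}$. Theorem 3.1(c) shows that no polynomial rate survives when these times are replaced by the sequences.

The closest earlier lower bound for observable data is due to Terhorst and Song [20], following Myers et al. [12]. It is logarithmic in the number of sites and independent of the sample size. It applies to estimators based on the site frequency spectrum of a contemporaneous sample, and it uses a bottleneck that deepens as the data grow. Our bounds apply to complete haplotypes with arbitrary dates, and the histories that are hard to distinguish stay uniformly close to a constant.

For a constant population and contemporaneous samples, Pluzhnikov and Donnelly [17] and Felsenstein [5] found that a small number of individuals is best. Wiuf [22] studied the limits of what one locus can reveal about population history, even when its tree is known. Theorems 3.1 and 5.1 give the corresponding answers for a dated sample and an unknown trajectory.

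Several ingredients of the proofs have earlier sources. The estimator is a weighted form of the temporal method [13, 21]. A square-root loss also occurs in estimating the volatility of a diffusion observed with Gaussian noise [6, 11], and for $J=1$ and $K=n$ our exponent agrees with that of Munk and Schmidt-Hieber [11]. Their lower bound relies on Gaussian spectral calculations that are not available here. The representation of a population by an infinite exchangeable sample is standard [2, 4]. The use of a rapidly rotating phase and a complex contour in Appendix D is borrowed from averaging theory [14].

## 7. Discussion

The three design variables have different roles. The number of dates limits the time resolution, and further loci or individuals can improve on that limit only logarithmically. When there are enough dates and loci are scarce, $n$ individuals multiply the information in a locus by $\sqrt n\log n$. When loci are plentiful, the relevant factor becomes $n^{3/2}\log n$. Because one of these exponents is below one and the other is above one, a fixed budget has an interior optimum. It lies where the time resolution equals the renewal time $1/\sqrt n$ of the genealogy.

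The results have several limitations. The mutation rate per locus is fixed, the dates are exact, and the constants have not been optimized. The estimator requires knowledge of $\beta$. We do not determine the exact logarithmic factor in the regime limited by $K$. Finally, the loci are independent and do not recombine, so the lower bounds do not cover the information in long-range linkage along a chromosome.

## Appendix A. Preliminaries

In the proofs we allow piecewise continuous rates $\lambda(t)$ and $\mu(t)$ that are bounded above and below by positive constants. We extend them to negative times, so auxiliary individuals may have negative dates. Adding individuals does not change the law of the genealogy of the original ones. The word "genealogy" includes the mutations.

Continue the root lineage forever, and give each mutation an independent uniform label. The *type* of a point of the genealogy is the sequence of labels met on the way from that point into the past. The data are a function of the types of the sample.

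**Lemma A.1.** *Let $A_u$ be the number of ancestors, $u$ time units further back, of a finite or countable set of lineages. Then $\mathbf P[A_u>x]\le e^{-x}$ for integers $x\ge C/u$. In particular, $\mathbf EA_u^r\le C_r(1+1/u)^r$.*

*Proof.* On the clock $\Lambda$, the time needed to reach $x$ lineages is at most a sum of independent exponential variables with rates $\binom j2$, $j>x$. Its moment generating function at $z=x(x+1)/4$ is at most $\exp\{2z\sum_{j>x}\binom j2^{-1}\}=e^{x+1}$. Apply Markov's inequality. ∎

A *census* at $t$ is an infinite sequence of auxiliary individuals with date $t$. Let $\nu_t$ be the limiting empirical distribution of their types.

**Lemma A.2.** *Let $\mathcal O$ be a set of individuals with dates at least $t$ that contains a census at $t$. Let $\mathcal R$ be a disjoint set with dates at most $t$ and finitely many ancestors at $t$. The genealogy $\mathcal F_t$ of $\mathcal O$ is independent of the genealogy of $\mathcal R$ up to time $t$. Given both, the ancestors of $\mathcal R$ at $t$ have independent types with law $\nu_t$.*

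*Proof.* Condition on the genealogy of $\mathcal R$ up to $t$. Its ancestors then behave as additional individuals with date $t$. They do not affect the law of $\mathcal F_t$, and they are exchangeable with the census members. Call their types $X_l$. Let $\Xi$ be a bounded function of the genealogy of finitely many members of $\mathcal O$, and let the $g_l$ be bounded. Then $\mathbf E[\Xi\prod_l g_l(X_l)]$ is unchanged if the $X_l$ are replaced by the types of distinct census members not involved in $\Xi$. Averaging over these members gives $\mathbf E[\Xi\prod_l\nu_t(g_l)]$. ∎

Choose constants $0<\theta_-\le2\mu(t)/\lambda(t)\le\theta_+$. By deleting or adding mutations, we see that the partition of a census by type is finer than a Ewens partition with parameter $\theta_-$ and coarser than one with parameter $\theta_+$. The frequencies of the latter are obtained by stick-breaking with independent $\mathrm{Beta}(1,\theta_+)$ factors [16, Chapter 3]. Hence $\nu_t$ is purely atomic, and with $\varrho=\theta_+/(1+\theta_+)<1$,
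$$
\mathbf E[\text{mass of }\nu_t\text{ outside its }D\text{ largest atoms}]\le\varrho^D, \tag{A.1}
$$
$$
\mathbf E[\text{total mass of the atoms of }\nu_t\text{ smaller than }x]\le Cx. \tag{A.2}
$$

We also use changes of clock. If $\Theta$ is an increasing, piecewise $C^1$ bijection of time, then the model with rates $(\lambda,\mu)$ and dates $\Theta(\tau_i)$ has the same data law as the model with rates $((\lambda\circ\Theta)\Theta',(\mu\circ\Theta)\Theta')$ and dates $\tau_i$.

In particular, let $G$ be supported in a compact subinterval of $(0,\infty)$, with $\|G'\|_\beta$ small. Define $N_G$ by
$$
N_G(x+G(x))=1+G'(x). \tag{A.3}
$$
The chain rule gives $\|N_G-1\|_\beta\lesssim\|G'\|_\beta$, so $N_G\in\mathcal H$. Under $N_G$, the data have the law of the model with coalescence rate $1$, mutation rate $\mu(1+G')$, and dates $\tau_i$ that solve $\tau_i+G(\tau_i)=s_i$.

## Appendix B. Proof of Theorem 3.1(a)

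### B.1. An estimating equation

Let $1\le m\le k$ and $k\ge2$. A *block* is a list of $3k+2m$ individuals, ordered from oldest to youngest with ties allowed, whose dates lie in an interval of length $150/k$. In order, it consists of:

- groups I and II, of $k$ individuals each;
- $m$ individuals with dates $a_1',\dots,a_m'$;
- $m$ individuals with dates $a_1,\dots,a_m$, where $a_j'-a_j\ge m/k^2$;
- group III, of $k$ individuals.

Fix a locus, and classify individuals by their states at the sites that segregate in group I. There is one class for each pattern seen in group I, and one class for all other patterns. Let $d$ be the number of classes. The tree of group I has expected length $O(\log k)$, so $\mathbf Ed\lesssim\log k$.

Let $\hat p$ and $\tilde p$ be the vectors of class frequencies in groups II and III. Let $e_j'$ and $e_j$ be the class indicator vectors of the $j$th pair. Put
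$$
w_x=\frac1{\hat p(x)+1/k},\qquad\langle u,v\rangle=\sum_xw_xu(x)v(x),
$$
$$
Z=\frac1m\sum_{j=1}^m\langle e_j-e_j',\tilde p-\hat p\rangle,\qquad V_j=\frac1m\langle e_j',\mathbf 1-\tilde p\rangle\ge0,\qquad V=\sum_jV_j.
$$
Finally, let $y_j(N)=1-e^{-\Lambda(a_j,a_j')}$ and $\xi(N)=Z-\sum_jy_j(N)V_j$.

For the analysis, add a census at each sampling date. Let $t_1$ and $t_2$ be the youngest dates in groups I and II. Let $\mathcal G_1$ be generated by the genealogy of group I, of all individuals listed before it (including older blocks), and of the censuses with dates at least $t_1$. Define $\mathcal G_2\supset\mathcal G_1$ in the same way from group II and $t_2$.

**Lemma B.1.** *At the true history $N$,*
$$
\mathbf E[\xi(N)\mid\mathcal G_2]=0,\qquad\mathbf E\,\xi(N)^2\lesssim\frac{\log k}{mk},\qquad\mathbf E\operatorname{Var}(V\mid\mathcal G_2)\lesssim\frac km\log k.
$$
*Moreover, $\mathbf P\big[\mathbf E[V\mid\mathcal G_2]\ge c\log k\big]\to1$ as $k\to\infty$. These statements are uniform over blocks and over histories with values in $[1/B,B]$.*

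*Proof.* The classes are $\mathcal G_1$-measurable and are defined by mutations older than $t_1$. Every later individual therefore has the class of its ancestor at $t_1$. By Lemma A.2 and the duality between the coalescent and the Wright–Fisher diffusion, the following description holds given $\mathcal G_1$. The population class frequencies $p_s$ start from $p=p_{t_1}$ and evolve toward the present as a diffusion with zero drift and covariance $\lambda(s)(\operatorname{diag}p_s-p_sp_s^{\top})$. Given this path, the remaining individuals are independent draws at their dates. The same description holds from $t_2$ onward given $\mathcal G_2$.

*Means.* Put $H_s=\langle p_s,\mathbf 1-p_s\rangle$. Given $\mathcal G_2$, the process $e^{\Lambda(s,t_2)}H_s$ is a martingale as $s$ decreases. Group III is no older than any of the pairs. Hence, with all expectations conditional on $\mathcal G_2$,
$$
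\mathbf E\langle e_j-e_j',\tilde p-\hat p\rangle=\mathbf E\langle p_{a_j}-p_{a_j'},p_{a_j}-p_{a_j'}\rangle=y_j(N)\,\mathbf EH_{a_j'},\qquad\mathbf EV_j=\frac1m\mathbf EH_{a_j'}.
$$
This proves the first claim, and it shows that $\mathbf E[V\mid\mathcal G_2]\ge cH_{t_2}$.

*Moments.* Put $q_x=p(x)+1/k$. In this proof, $\|\cdot\|_r$ is the $L^r$ norm given $\mathcal G_1$, for a fixed integer $r$. The block lasts for a time $O(1/k)$, and $\mathbf Ep_s(x)^r$ grows at rate at most $\lambda\binom r2\mathbf Ep_s(x)^{r-1}$. Induction gives $\|p_s(x)\|_r\lesssim q_x$. The Burkholder and Rosenthal inequalities then give
$$
\|p_s(x)-p(x)\|_r+\|\hat p(x)-p(x)\|_r\lesssim\sqrt{q_x/k}. \tag{B.1}
$$
The same bound holds for $\int\alpha\,dp_s(x)$ when $|\alpha|\le1$.

We always have $w_x\le k$. Also $w_x\le2/q_x$ unless $|\hat p(x)-p(x)|>q_x/2$, and by (B.1) with exponent $2r$ this event has probability $O((kq_x)^{-r})$. Thus $\|w_x\|_r\lesssim1/q_x$.

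*Variances.* We treat together the statistics $Z$ and $\sum_jc_jV_j$, where the $c_j\in[0,1]$ are deterministic. Each has the form $\langle U,U'\rangle$, with $U$ formed from the pairs and $U'$ from group III. Given $\mathcal G_2$ and the path, $U$ and $U'$ are independent. Call their means $u$ and $v$. Their covariance matrices are bounded by diagonal matrices with entries $\sigma_x$ and $\sigma_x'$, where $\|\sigma_x\|_r\lesssim q_x/m$ and $\|\sigma_x'\|_r\lesssim q_x/k$. The conditional variance of $\langle U,U'\rangle$ is therefore at most
$$
\sum_xw_x^2\big(\sigma_x\sigma_x'+\sigma_xv(x)^2+\sigma_x'u(x)^2\big).
$$

The vectors $u$ and $v$ are the final values of martingales $u_s,v_s$ started at $t_2$, with $du=\alpha\,dp$ and $dv=\alpha'\,dp$ for deterministic $|\alpha|,|\alpha'|\le1$. Itô's formula gives
$$
\langle u,v\rangle=\langle u_{t_2},v_{t_2}\rangle+\int\langle\alpha v_s+\alpha'u_s,dp_s\rangle+\int\alpha\alpha'\lambda H_s\,ds.
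$$
The stochastic integral has quadratic variation at most
$$
2\int\lambda\sum_xw_x^2\,p_s(x)\big(u_s(x)^2+v_s(x)^2\big)\,ds.
$$
The martingale $e^{\Lambda(s,t_2)}H_s$ has expected quadratic variation $O(\sum_x1/(kq_x))=O(d)$, so the last integral in Itô's formula contributes variance $O(d/k^2)$.

Suppose that $\|u_s(x)\|_r\lesssim\bar u_x$ and $\|v_s(x)\|_r\lesssim\bar v_x$ for all $s$. By Hölder's inequality,
$$
\mathbf E\big[\operatorname{Var}(\langle U,U'\rangle\mid\mathcal G_2)\,\big|\,\mathcal G_1\big]\lesssim\sum_x\Big(\frac1{mk}+\frac{\bar v_x^2}{mq_x}+\frac{\bar u_x^2}{kq_x}\Big).
$$
For $Z$ we may take $\bar u_x=\bar v_x=\sqrt{q_x/k}$, which gives $O(d/(mk))$. For $\sum_jc_jV_j$ we may take $\bar u_x=q_x$ and $\bar v_x=1$, which gives $O(dk/m)$. Since $y_j(N)\lesssim1/k$ and $\mathbf Ed\lesssim\log k$, both variance claims follow.

*Size of $H_{t_2}$.* Let $t_0$ be the oldest date in the block, and let $\mathcal A$ be the set of atoms of $\nu_{t_0}$ with mass at least $k^{-1/2}$. Consider $\lfloor\sqrt k\rfloor$ members of the census at $t_0$. Their number of types is at least the number of blocks of a Ewens$(\theta_-)$ partition, which is a sum of independent Bernoulli variables with mean asymptotic to $(\theta_-/2)\log k$. By (A.2), the expected number of these members with type outside $\mathcal A$ is $O(1)$. Hence $|\mathcal A|\ge c\log k$ with probability tending to one.

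Condition on $\nu_{t_0}$, and take an atom in $\mathcal A$ with mass $z$. Within the block, a given lineage mutates with probability $O(1/k)$, and a given pair merges with probability $O(1/k)$. The frequency of this type in group I, and its frequency in the census at $t_1$, therefore have mean $z(1-O(1/k))$ and variance $O(z/k)$. With probability $1-O(k^{-1/2})$, the type appears in group I and defines a class $x$ with $p(x)\ge z/2$. By (B.1), we then have $w_xp_{t_2}(x)\ge1/4$ except with probability $O(k^{-1/2})$.

By Markov's inequality, at least half of the atoms in $\mathcal A$ behave in this way, with probability tending to one. They define distinct classes, and at most one class has $p_{t_2}(x)>1/2$. On this event $H_{t_2}\ge(|\mathcal A|/2-1)/8$. ∎

Now take disjoint blocks with the same $k$ and $m$, listed one after another in time, and observe them at $J$ loci. Let $M$ be $J$ times the number of blocks. Let $\xi_+$ and $V_+$ be the sums of $\xi$ and $V$ over blocks and loci.

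**Lemma B.2.** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. If $k\ge C_\delta$ and $Mm\log k\ge C_\delta k$, then with probability at least $1-\delta$,*
$$
V_+>0\qquad\text{and}\qquad\frac{|\xi_+(N)|}{V_+}\le\frac{C_\delta}{\sqrt{Mmk\log k}}.
$$

*Proof.* The terms $\xi(N)$ are martingale differences along the blocks and are independent across loci. The same is true of the terms $V-\mathbf E[V\mid\mathcal G_2]$. By Lemma B.1, the two sums have variances $O(M\log k/(mk))$ and $O(M(k/m)\log k)$. By Markov's inequality, at least half of the nonnegative terms $\mathbf E[V\mid\mathcal G_2]$ exceed $c\log k$, with probability tending to one as $k\to\infty$. Chebyshev's inequality now gives $V_+\ge c'M\log k$ and the stated bound. ∎

### B.2. The design and the estimator

We may assume that $h$ is smaller than a suitable constant, since any estimate taken from $\mathcal H$ has error at most $B$. In particular, $K$ and $n$ are large. Fix $t\in[1,2]$ and a large constant $C_1$, and consider the intervals
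$$
I_l=[t+2lC_1h,\ t+(2l+1)C_1h]\subset[1,5/2],\qquad l=0,\dots,\lceil\beta\rceil-1.
$$
For each $l$ we choose blocks whose paired individuals have dates in $I_l$.

*Case 1: $K<\sqrt n$.* Put $L=\lfloor K/2\rfloor$ and $k=m=\lfloor n/(5L)\rfloor$. For $j=0,\dots,L-1$, sample $2k$ individuals at $3j/L$ and $3k$ at $3j/L+1/k$. Give any remaining individuals date $0$ and ignore them. Since $k\ge L/3$, these blocks follow one another in time. Also $k\gtrsim\sqrt n$. Since $h\ge1/K$, each $I_l$ contains at least $cKh$ blocks.

*Case 2: $K\ge\sqrt n$ and $h\ge n^{-1/2}$.* Use (3.1), for which $s_j-s_i$ is within $3/K$ of $3(j-i)/n$. Put $k=\lceil2\sqrt n\rceil$. If $2n/K\le m\le k$, any $3k+2m$ consecutive individuals form a block, with the two members of each pair $m$ places apart. Take $m=k$. Each $I_l$ then contains at least $c\sqrt n\,h$ disjoint blocks.

*Case 3: $K\ge\sqrt n$ and $h<n^{-1/2}$.* Use the same design and the same $k$, with $m=\lceil2nh\rceil$. For each $l$, take one block whose $2m$ paired individuals lie in $I_l$. Blocks belonging to different $l$ may overlap.

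In Cases 1 and 2 we have $h\ge h_1$, and in Case 3 we have $h\ge h_2$. In every case it follows that
$$
M(m/k)^3\log k\gtrsim h^{-2\beta}. \tag{B.2}
$$
In particular, Lemma B.2 applies to each $l$ with $\delta=0.05/\lceil\beta\rceil$. We use the same $M$ for all $l$.

Put $\zeta=(Mmk\log k)^{-1/2}$. Choose $N'\in\mathcal H$ to minimize $\max_l|\xi_+^{(l)}(N')|/V_+^{(l)}$ to within $\zeta$, and set $\hat N(t)=N'(t)$. The choice can be made measurably from a countable subset of $\mathcal H$ that is dense for uniform convergence on $[0,3]$. If the criterion is undefined, set $\hat N(t)=1$.

With probability at least $0.95$, for every $l$ the average of $y_j(N')-y_j(N)$ over the pairs in $I_l$, weighted by the $V_j$, is $O(\zeta)$ in absolute value. Suppose that $|1/N'-1/N|\ge\gamma>0$ throughout $I_l$. By continuity this difference has constant sign. All the terms $y_j(N')-y_j(N)$ then have that sign, and each has size at least $c\gamma m/k^2$. Hence $\gamma\lesssim\zeta k^2/m\lesssim h^\beta$, by (B.2).

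Each $I_l$ therefore contains a point at which $|N'-N|\lesssim h^\beta$. These $\lceil\beta\rceil$ points are at least $C_1h$ apart and lie within $O(h)$ of $t$. The Taylor polynomial of $N'-N$ at $t$, of degree $\lceil\beta\rceil-1$, is $O(h^\beta)$ at each of them. By Lagrange interpolation it is $O(h^\beta)$ at $t$. ∎

## Appendix C. Proof of Theorem 3.1(b)

Write $d_J$ for the total variation distance between the $J$-locus data laws of two models. If $N_0,N_1\in\mathcal H$ have $d_J\le1/2$, then no estimator has error less than $|N_0(t)-N_1(t)|/2$ with probability $0.95$ under both.

Fix any design with at most $K$ dates. For a finite measure on the line with total mass $\mathfrak m$, the Hardy–Littlewood maximal function exceeds $10\mathfrak m$ on a set of length at most $3/10$. We can therefore choose $t\in[1,2]$ such that, for all $x>0$,
$$
\#\{i:|s_i-t|\le x\}\le20nx,\qquad\#\{\text{distinct dates in }[t-x,t+x]\}\le20Kx. \tag{C.1}
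$$

### C.1. Three information bounds

**Lemma C.1.** *Let $(\mathbf P_u)_{0\le u\le1}$ be a path of single-locus laws that is continuously differentiable in total variation. Suppose that*
$$
\Big|\frac d{du}\mathbf E_uf\Big|\le(I\operatorname{Var}_uf)^{1/2}+\eta\qquad\text{whenever }|f|\le1.
$$
*Then the endpoints of the path satisfy $d_J\le\sqrt{JI}+J\eta$.*

*Proof.* Let $f$ be a function of $J$ loci with values in $[0,1]$. Let $f_j$ be its conditional expectation given locus $j$, at the current value of $u$. The derivative of the mean of $f$ is the sum of the derivatives of the means of the $f_j$, with the $f_j$ held fixed. Independence gives $\sum_j\operatorname{Var}f_j\le\operatorname{Var}f\le1$. Apply the Cauchy–Schwarz inequality and integrate in $u$. ∎

**Lemma C.2.** *Suppose that two models differ only in their mutation rates, which are $\mu$ and $\mu(1+g(\cdot))$. Then*
$$
d_J^2\le J\mu\,\mathbf E\sum_e\frac1{|e|}\Big(\int_eg\Big)^2,
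$$
*where the sum runs over the edges of the sample tree and $|e|$ is the length of $e$.*

*Proof.* Reveal the tree and the number of mutations on each edge. The Kullback–Leibler divergence of $\mathrm{Poisson}(x)$ from $\mathrm{Poisson}(y)$ is at most $(x-y)^2/y$. Sum over edges and loci, and apply Pinsker's inequality. ∎

The next construction represents a merger of two lineages as a change of measure. Given an atomic probability measure $\nu$ and an integer $D$, split the type space into the $D$ largest atoms of $\nu$ and one remaining part. Define
$$
\psi_\nu(x,y)=\frac{\mathbf 1\{x\text{ and }y\text{ lie in the same part}\}}{\nu(\text{the part containing }x)}-1.
$$
If $X$ and $X'$ are independent with law $\nu$, and $|F|\le1$, then
$$
\mathbf E[\psi_\nu(X,X')\mid X]=0,\qquad\mathbf E\psi_\nu(X,X')^2\le D, \tag{C.2}
$$
$$
\Big|\mathbf E\big[F(X,X)-F(X,X')\big]-\mathbf E\big[F(X,X')\psi_\nu(X,X')\big]\Big|\le2\nu(\text{remaining part}). \tag{C.3}
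$$
The bound (C.3) holds because $(1+\psi_\nu)\,\nu\otimes\nu$ agrees with the law of $(X,X)$ except where both coordinates lie in the remaining part.

**Lemma C.3.** *Take finitely many disjoint open intervals, called cells, with lengths $\Delta_j\le1$ and total length at most $3$. Let $n_j$ be the number of sampled individuals with dates in cell $j$. Let $\varphi$ be piecewise continuous, with $|\varphi|\le\varepsilon\le1$, and suppose that it vanishes outside the older halves of the cells. If two models differ only in their coalescence rates, which are $\lambda$ and $\lambda+\varphi$, then*
$$
d_J\le C\varepsilon\Big(J\log(nJ)\sum_j(1+\Delta_jn_j)\Big)^{1/2}+\frac1{20}.
$$

*Proof.* Use the path $\lambda+u\varphi$. Duhamel's formula gives
$$
\frac d{du}\mathbf Ef=\int\varphi(s)\,a(s)\,ds,\qquad a(s)=\mathbf E\sum_{\{l,l'\}}\big(f^{l'\leftarrow l}-f\big).
$$
The sum runs over pairs of sample lineages at time $s$. The notation $f^{l'\leftarrow l}$ means that $f$ is evaluated after giving lineage $l'$ the type of lineage $l$ at that time.

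The integrand is piecewise continuous, so it suffices to bound Riemann sums over finitely many times $s$. We take these times in the older halves of the cells, and different from the sampling dates. Add a census at each such $s$ and at the recent end of each cell.

For $s$ in cell $j$, let $\mathcal L_s$ be the set of ancestors at time $s$ of the census at the recent end of that cell and of the sampled individuals dated in the cell before $s$. This set is finite. It almost surely contains every sample lineage at $s$, because a lineage that enters the cell merges with a census lineage within any positive time. Let $X_l$ be the types of these lineages at time $s$, and put
$$
\Psi_s=\sum_{\{l,l'\}\subset\mathcal L_s}\psi_{\nu_s}(X_l,X_{l'}).
$$
By Lemma A.2, (C.2), (C.3) and (A.1),
$$
|a(s)-\mathbf E[f\Psi_s]|\le n^2\varrho^D,\qquad\mathbf E[\Psi_s\mid\mathcal F_s]=0,\qquad\mathbf E\Psi_s^2\le D\,\mathbf E\binom{|\mathcal L_s|}2.
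$$
Here $\mathcal F_s$ is the genealogy of all individuals with dates at least $s$. In the first bound, a pair containing a lineage with no sampled descendant contributes zero, by (C.2).

If $s'$ lies in an older cell, then $\Psi_{s'}$ is defined entirely from individuals older than $s$, so it is $\mathcal F_s$-measurable. Terms from different cells are therefore orthogonal. Use the triangle inequality within each cell and pass to the limit in the Riemann sums. The hypothesis of Lemma C.1 then holds with $\eta=3n^2\varrho^D$ and with $I$ equal to the supremum over $u$ of
$$
\varepsilon^2D\sum_j\Delta_j\int_{\text{older half of cell }j}\mathbf E\binom{|\mathcal L_s|}2\,ds.
$$
Up to a constant, the last integral is the expected number of mergers among these lineages in the older half of the cell. By Lemma A.1, that number is $O(1/\Delta_j+n_j)$. Take $D=\lceil C\log(nJ)\rceil$ with $C$ so large that $J\eta\le1/20$. ∎

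### C.2. The alternatives

Put $\kappa=K\wedge\sqrt n$, and assume that $h=h_1\vee h_2\ge1/K$. We have $h_2^{2\beta+3}\le h_1^{2\beta+1}/\kappa^2$, with equality when $\kappa=\sqrt n$. There are therefore two possibilities:
$$
h=h_1\ge1/\kappa,\qquad\text{or}\qquad\kappa=\sqrt n\ \text{ and }\ 1/n\le h=h_2\le n^{-1/2}.
$$
In both, $h\ge1/n$ forces $J\le n^{2\beta+3}$, so $\log(nJ)\lesssim\log n$.

Fix a smooth odd function $\Gamma$ supported in $[-1/2,1/2]$, with $\Gamma'(0)=1$. For a small constant $c_1$, put
$$
\varepsilon=c_1h^\beta,\qquad G(x)=\varepsilon h\,\Gamma\Big(\frac{x-t}h\Big),\qquad g=G',\qquad W=[t-h/2,\ t+h/2].
$$
Then $\|g\|_\beta\lesssim c_1$. We compare $N_0\equiv1$ with a history $N_1\in\mathcal H$ that satisfies $|N_1(t)-1|\ge\varepsilon/2$. It suffices to prove $d_J\le Cc_1+1/10$.

### C.3. The case $h=h_1$

Take $N_1=1/(1+g)$.

Suppose first that $\kappa=\sqrt n$, and let $\Delta=n^{-1/2}\le h$. The older halves of the cells of the two grids $\Delta\mathbb Z$ and $\Delta(\mathbb Z+\frac12)$ cover the line, apart from endpoints. Split $g$ into two parts accordingly, and apply Lemma C.3 twice, using the cells that meet $W$. By (C.1),
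$$
\sum_j(1+\Delta n_j)\lesssim h/\Delta+\Delta nh\lesssim\sqrt n\,h.
$$
Thus $d_J\le C\varepsilon(J\sqrt n\,h\log n)^{1/2}+1/10=Cc_1+1/10$.

Suppose next that $\kappa=K$. Cut $W$ at the sampling dates. This gives $O(Kh)$ cells, all with $n_j=0$. On the older half of each cell, let $\varphi$ equal twice the average of $g$ over that cell, and let $\varphi=0$ elsewhere. Define $\Theta$ by
$$
\int_0^{\Theta(x)}(1+g)=\int_0^x(1+\varphi).
$$
This map fixes every sampling date and every point outside $W$, and $\Theta'=1+O(\varepsilon)$. So $N_1$ gives the same data law as the model with rates $(1+\varphi,\mu\Theta')$ and the original dates.

The expected length of the tree inside $W$ is $O(Kh\log n)$. Indeed, individuals more recent than $t-h$ contribute $O(1)$ by Lemma A.1, and each of the $O(Kh)$ dates within distance $h$ of $t$ contributes $O(\log n)$. Use Lemma C.2 to replace $\mu\Theta'$ by $\mu$, and then Lemma C.3 to replace $1+\varphi$ by $1$. This gives
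$$
d_J\le C\varepsilon(JKh\log n)^{1/2}+1/20=Cc_1+1/20.
$$

### C.4. The case $h=h_2$

Take $N_1=N_G$ as in (A.3), so that $N_1(t)=1+\varepsilon$. This is the model with coalescence rate $1$, mutation rate $\mu(1+g)$ and dates $\tau_i$. We have $\tau_i=s_i$ unless $s_i\in W$, and always $|\tau_i-s_i|\lesssim\varepsilon h$. We first restore the mutation rate and then restore the dates.

Consider the dates $\sigma_i=(1-u)s_i+u\tau_i$ for $0\le u\le1$. They keep their order. Since $G(t)=0$, they satisfy the first bound in (C.1) with $40$ in place of $20$. Put $\Delta=n^{-1/2}\ge h$ and
$$
k_*=\sqrt n+\#\{i:|\sigma_i-t|\le3\Delta\}+A,
$$
where $A$ counts the ancestors at time $t-2\Delta$ of the individuals more recent than $t-3\Delta$. The value of $k_*$ is known at time $t-2\Delta$, and it bounds the number of lineages throughout $[t-2\Delta,t+2\Delta]$. In that interval, mergers occur at rate at most $k_*^2$, and a given lineage merges at rate at most $k_*$. By Lemma A.1, $\mathbf Ek_*^3\lesssim n^{3/2}$.

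*The mutation rate.* Apply Lemma C.2 with dates $\tau_i$. Here $\int_eg$ is the difference between the values of $G$ at the two ends of $e$, so only edges with an end in $W$ contribute. Their expected number is $O(nh)$. Those longer than $\Delta$ therefore contribute $O(nh\cdot\varepsilon^2h^2/\Delta)=O(\varepsilon^2n^{3/2}h^3)$.

Now consider an edge whose recent end is $z\in[t-2\Delta,t+h]$. Its length has conditional density at most $k_*$ on $[0,\Delta]$. Its expected contribution from such lengths is at most $k_*$ times
$$
\int_0^\Delta\frac{(G(z+x)-G(z))^2}x\,dx\lesssim
\begin{cases}\varepsilon^2h^2\log n,&|z-t|\le h,\\[2pt] \varepsilon^2h^3/(t-z),&z<t-h.\end{cases}
$$
Given $k_*$, the expected number of nodes within distance $x\le2\Delta$ of $t$ is $O(k_*^2x)$. Summing over the $O(\log n)$ dyadic distances between $h$ and $2\Delta$ gives $O(k_*^3\varepsilon^2h^3\log n)$. Restoring the mutation rate thus costs at most
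$$
C\varepsilon\big(Jn^{3/2}h^3\log n\big)^{1/2}=Cc_1
$$
in the distance $d_J$.

*The dates.* Both rates are now constant. For a function $f$ of the sample types,
$$
\mathbf Ef=\Pi\big(e^{(\sigma_n-\sigma_{n-1})\mathcal Q_{n-1}}\cdots e^{(\sigma_2-\sigma_1)\mathcal Q_1}f\big).
$$
Here $\mathcal Q_i$ is the bounded generator that identifies each pair of the first $i$ arguments at rate $1$, and adds a new label to each of them at rate $\mu$. The measure $\Pi$ is the law of the types of $n$ contemporaneous individuals, and $\Pi\mathcal Q_n=0$ by stationarity. Differentiating in $\sigma_i$ inserts the factor $\mathcal Q_{i-1}-\mathcal Q_i$, where $\mathcal Q_0=0$. Hence
$$
-\frac\partial{\partial\sigma_i}\mathbf Ef=\mathbf E\sum_{l\in\mathcal L_i}\big(f^{i\leftarrow l}-f\big)+\mu\,\mathbf E\big(f^{i+}-f\big). \tag{C.4}
$$
The set $\mathcal L_i$ consists of the ancestors at time $\sigma_i$ of individuals $1,\dots,i-1$. The notation $f^{i+}$ means that individual $i$ receives one extra private mutation. Tied dates are allowed in this formula. We need it only for the $O(nh)$ individuals with $\sigma_i\in W$. Assume $|f|\le1$.

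Add a census at each of these dates, and put
$$
\Psi_i=\sum_{l\in\mathcal L_i}\psi_{\nu_{\sigma_i}}(X_l,X_i),
$$
where $X_i$ is the type of individual $i$. By Lemma A.2 and (C.3), the first term on the right of (C.4) equals $\mathbf E[f\Psi_i]+O(n\varrho^D)$. By (C.2), $\mathbf E\Psi_i=0$ and $\mathbf E\Psi_i^2\le D\,\mathbf Ek_*\lesssim D\sqrt n$.

The $\Psi_i$ are orthogonal. To see this, let $i<j$ and apply Lemma A.2 at time $\sigma_j$, with individuals $1,\dots,j$ and the more recent censuses in $\mathcal R$. Condition on both genealogies in that lemma, and on the types of all ancestors of $\mathcal R$ other than individual $j$. This determines $\Psi_i$, while $X_j$ still has law $\nu_{\sigma_j}$. So $\Psi_j$ has conditional mean zero.

For the second term in (C.4), let $E_i$ be the length of the external edge of $i$, and let $Y_i$ be the number of mutations on it. Given the tree, the $Y_i$ are independent Poisson variables, and
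$$
\mu\,\mathbf E[f^{i+}-f\mid\text{tree}]=\mathbf E\big[f\,(Y_i/E_i-\mu)\mid\text{tree}\big].
$$
For small $\eta_0>0$, put $\Psi_i'=(Y_i/E_i-\mu)\mathbf 1\{E_i\ge\eta_0\}$. Since $\mathbf P[E_i<\eta_0]\le n\eta_0$, the second term equals $\mathbf E[f\Psi_i']+O(n\eta_0)$. The $\Psi_i'$ are centered and orthogonal, and
$$
\mathbf E\Psi_i'^2=\mu\,\mathbf E[E_i^{-1};E_i\ge\eta_0]\le\mu\big(\mathbf Ek_*\log(1/\eta_0)+1/\Delta\big).
$$

Choose $D=\lceil C\log n\rceil$ and $\eta_0=c/(n^2J)$. Multiply (C.4) by $\tau_i-s_i$ and sum over $i$. The hypothesis of Lemma C.1 holds with $J\eta\le1/20$ and
$$
I\lesssim nh\,(\varepsilon h)^2\sqrt n\,\log n.
$$
Restoring the dates therefore costs at most $Cc_1+1/20$. Taking $c_1$ small completes the proof. ∎

## Appendix D. Proof of Theorem 3.1(c)

Take $t$ as in (C.1), and put
$$
\ell=\log(3JK),\qquad\Delta=1/(40K),\qquad t_0=t-\Delta/2.
$$
There is no sampling date in $[t_0-\Delta,t_0+\Delta]$.

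*The alternatives.* Let $\omega\ge1$ and $a=\lceil\beta\rceil+2$. For $0<x<\Delta$ and $y=x/\Delta$, define
$$
G_\phi(t_0+x)=c_1(\Delta/\omega)^{\beta+1}\big(y(1-y)\big)^a\cos\Big(\omega\log\frac y{1-y}+\phi\Big),
$$
and let $G_\phi=0$ elsewhere. For $0\le j\le\lceil\beta\rceil$, the $j$th derivative of $G_\phi'$ is $O(c_1(\Delta/\omega)^{\beta-j})$ and vanishes at both ends of the window. Hence $\|G_\phi'\|_\beta\lesssim c_1$, and $N_{G_\phi}\in\mathcal H$ when $c_1$ is small.

For $\phi=\pm\pi/2$ we have $G_\phi(t)=0$, and the two histories differ at $t$ by $2\cdot4^{1-a}c_1(\Delta/\omega)^\beta$. We show that, for $\omega=C\ell^{5/2}$, the mean of any single-locus statistic $f$ with $|f|\le1$ varies by at most $1/(2J)$ as $\phi$ varies. This gives $d_J\le1/2$ and proves the claim.

*Reduction to few lineages and few types.* After the change of clock (A.3), the dates are unchanged and the coalescence rate is $1$. Only the mutation rate $\mu(1+g_\phi(x))$ in the window depends on $\phi$, where $g_\phi(x)=G_\phi'(t_0+x)$.

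Condition on the genealogy up to time $t_0$, and let $k$ be the number of lineages at that time. Condition also on the genealogy of the older individuals and of a census at $t_0+\Delta$. The joint law of these objects does not depend on $\phi$. Given them, $f$ is a function $F_0$, bounded by $1$, of the types of the $k$ lineages at $t_0$. By Lemma A.2, the ancestors of these lineages at $t_0+\Delta$ draw their types independently from $\nu_{t_0+\Delta}$.

By Lemma A.1, $k\le k_0=\lceil C(K+\ell)\rceil$ except with probability $1/(100J)$. Assume that this holds. Move all the mass of $\nu_{t_0+\Delta}$ outside its $D$ largest atoms onto the largest atom, and call the result $\bar\nu$. By (A.1), this changes the mean of $f$ by at most $2k_0\varrho^D$. For $D=\lceil C\ell\rceil$, the change is at most $1/(100J)$.

*Expansion in the number of mutations.* We define two operators on functions of $k$ types. Let $\mathcal C$ be the sum, over pairs of arguments, of the change caused by identifying the pair. Let $\mathcal M$ be the sum, over arguments, of the expected change caused by adding a new label. These induce operators on the polynomials $F(\nu)=\int F_0\,d\nu^{\otimes k}$:
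$$
\mathcal CF(\nu)=\frac12\int\partial_u^2F\big((1-u)\nu+u\delta_z\big)\Big|_{u=0}\nu(dz),\qquad
\mathcal MF(\nu)=\int\partial_uF\big((1-u)\nu+u\delta_z\big)\Big|_{u=0}\nu^+(dz).
$$
Here $\nu^+$ is the law of a draw from $\nu$ with a new label added. The conditional mean of $f$ is
$$
\sum_{r\ge0}\mu^r\int_{0<x_1<\dots<x_r<\Delta}\ \prod_{j=1}^r\big(1+g_\phi(x_j)\big)\,
\big[e^{(\Delta-x_r)\mathcal C}\mathcal M\cdots e^{(x_2-x_1)\mathcal C}\mathcal Me^{x_1\mathcal C}F\big](\bar\nu)\,dx. \tag{D.1}
$$
On functions of $k$ types with the supremum norm, $e^{x\mathcal C}$ is a contraction and $\mathcal M$ has norm at most $2k$. The $r$th term is therefore at most $(4\mu k_0\Delta)^r/r!$. Since $k_0\Delta\lesssim\ell$, the terms with $r>r_0=\lceil C\ell\rceil$ sum to at most $1/(100J)$.

*Analyticity in time.* Let $|F|_d$ be the supremum of $|F(\nu)|$ over probability measures with at most $d$ atoms. Markov's polynomial inequality states that $\max|P'|\le2k^2\max|P|$ on $[0,1]$ when $P$ has degree at most $k$. It gives
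$$
|\mathcal MF|_d\le2k^2|F|_{d+1}. \tag{D.2}
$$

For $x>0$, Kingman's paintbox representation [9] gives
$$
e^{x\mathcal C}F(\nu)=\mathbf E\,F\Big(\sum_{l\le A_x}W_l\delta_{X_l}\Big).
$$
Here the $W_l$ are the block frequencies of the infinite coalescent at time $x$, and the $X_l$ are independent draws from $\nu$. In particular, $|e^{x\mathcal C}F|_d\le|F|_d$.

Given $A_x$ and the $W_l$, the right side is a polynomial in $\nu$ of degree $A_x$, whose kernel is bounded by $|F|_d$ on any set of $d$ types. We may apply the second-order operator $\mathcal C$ inside the expectation, since $\mathbf EA_x^2<\infty$. Then (C.2) and (C.3), with $D=d$ and no remaining part, give
$$
|\mathcal Ce^{x\mathcal C}F|_d\le\sqrt d\ \mathbf EA_x\,|F|_d\le\frac{C\sqrt d}x|F|_d,\qquad0<x\le1.
$$
We now follow the standard argument for analytic semigroups [10]. The operator $\mathcal C^je^{x\mathcal C}=(\mathcal Ce^{x\mathcal C/j})^j$ has norm at most $(Cj\sqrt d/x)^j$. Summing the Taylor series in $\operatorname{Im}z$ shows that, for all $d\le D+r_0$,
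$$
|e^{z\mathcal C}F|_d\le2|F|_d\qquad\text{if }0<\operatorname{Re}z\le1\text{ and }|\arg z|\le\alpha:=c\,\ell^{-1/2}. \tag{D.3}
$$

*Moving the contour.* Write $g_\phi=e^{i\phi}g_++e^{-i\phi}g_-$, where $g_\pm$ contains the factor $(y/(1-y))^{\pm i\omega}$. Expand the product in (D.1) into $3^r$ terms. Each is $e^{iq\phi}$ times an integral that does not depend on $\phi$, where $q$ is the number of factors $g_+$ minus the number of factors $g_-$. Terms with $q=0$ are the same for all $\phi$.

Suppose that $q\ne0$. Substitute
$$
x_j=\chi(v_j+\zeta),\qquad\chi(v)=\frac{\Delta e^v}{1+e^v},\qquad v_1<\dots<v_r\ \text{real}.
$$
The resulting integral is holomorphic in $\zeta$ for $|\operatorname{Im}\zeta|<\pi/2$, because $e^{z\mathcal C}$ is entire and $\chi'$ decays exponentially. It is constant for real $\zeta$, so it is constant throughout the strip. Evaluate it at $\zeta=i\alpha\operatorname{sign}q$.

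On this contour $|\arg\chi'|\le\alpha$. Thus the contour has length at most $2\Delta$, and all the increments $x_1,\ x_2-x_1,\ \dots,\ \Delta-x_r$ lie in the sector of (D.3). Also $|y|\le1$, $|1-y|\le1$ and $y/(1-y)=e^{v+\zeta}$. Hence $|g_\pm|\le e^{\mp\omega\operatorname{Im}\zeta}$ when $c_1$ is small, and the product of these factors is at most $e^{-\omega\alpha}$.

By (D.2) and (D.3), the terms with $q\ne0$ and $r\le r_0$ have total size at most
$$
e^{-\omega\alpha}\sum_{r\le r_0}(3\mu)^r\,2^{r+1}(2k_0^2)^r(2\Delta)^r\le\exp\big(C\ell^2-c\,\omega\ell^{-1/2}\big).
$$
This is at most $1/(100J)$ when $\omega$ is a large enough multiple of $\ell^{5/2}$. Adding the four errors shows that the mean of $f$ varies with $\phi$ by less than $1/(2J)$. No constant in the argument depends on $n$. ∎

## Appendix E. Proof of Theorem 4.1

(a) Put $k=m=\lceil\sqrt{n/S}\rceil$ and $L=\lfloor\sqrt{nS}/10\rfloor$. For $j=0,\dots,L-1$, form a block from $2k$ individuals at $T+j/k$ and $3k$ individuals at $T+(j+1)/k$. This uses at most $n$ individuals, all with dates in $[T,T+S]$.

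Under either hypothesis every $y_j(N)$ equals $1-e^{-\lambda/k}$, and the two possible values differ by at least $c\varepsilon/k$. By Lemma B.2, the ratio of the summed $Z$ to the summed $V$ is within $C/(k\sqrt{JL\log k})$ of the true value with probability at least $0.95$. Since $\log k\ge\frac12\log n$, choosing the nearer of the two values proves the claim.

(b) The best probability of correct classification is $(1+d_J)/2$. Let $g$ be the difference between the two coalescence rates. Split it between two interlaced grids as in Section C.3, with cell length $\Delta=\sqrt{S/n}\le S$. For every design,
$$
\sum_j(1+\Delta n_j)\le3S/\Delta+\Delta n=4\sqrt{nS}.
$$
Lemma C.3 gives $d_J\le C\varepsilon\big(J\sqrt{nS}\log(nJ)\big)^{1/2}+1/10$.

(c) Apply the second argument of Section C.3 with $W=[T,T+S]$. There are at most two cells, and the tree has expected length $O(\log n)$. Hence $d_J\le C\varepsilon(J\log(nJ))^{1/2}+1/20$. ∎

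## Appendix F. Proof of Theorem 5.1

For the stated design, $J\log n\asymp n_*^\beta$. Each of $h_1$, $h_2$ and $1/K$ then has order $n_*^{-1/2}$, and Theorem 3.1(a) gives
$$
R\lesssim n_*^{-\beta/2}=(b\log b)^{-\beta/(2\beta+2)}.
$$

For the converse we may take $K=n$, since $R$ is nonincreasing in $K$. The budget gives $J\log n\le n_*^{\beta+1}/n$, so
$$
h_1\ge n_*^{-1/2}(n/n_*)^{1/(4\beta+2)},\qquad h_2\ge n_*^{-1/2}(n_*/n)^{1/(4\beta+6)}.
$$
If $h_1\vee h_2\ge1/n$, Theorem 3.1(b) shows that $R\,n_*^{\beta/2}$ is bounded below, and that it tends to infinity when $n/n_*$ tends to zero or to infinity.

Otherwise $h_2<1/n$, which implies $n\le n_*^{(2\beta+2)/(4\beta+5)}$. This exponent is less than $1/2$. Theorem 3.1(c) then shows that $R\,n_*^{\beta/2}$ grows at least as a positive power of $b$. ∎
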